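# How Narrow Can a Locally Adaptive Network Be? The Critical Width of Weight-Decayed Parallel Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Wang (2023) showed that a sum of deep ReLU subnetworks trained with weight decay is nearly minimax on the Besov class $B^\alpha_{p,q}([0,1]^d)$ when each subnetwork has width of order $\alpha d$. We determine how far this width can be reduced. For $d\ge2$, the least width that is nearly minimax on the whole Besov scale in Gaussian white noise is exactly $d$. Width $d$ also suffices for every fixed design. Width $d-1$ loses a power of the sample size, however the weight decay is tuned. Below the threshold we find exact exponents in several regimes. On strongly inhomogeneous classes, a first layer with $k<d$ neurons gives risk $n^{-(2b+d)/(2b+2d-k)+o(1)}$, where $b=\alpha-d/p$. On classes with $p\ge2$, width two is nearly minimax in every dimension. Width is therefore the price of local adaptivity, and smoothness needs no more than two neurons per layer.

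## 1 Introduction

*How wide* must a network be to adapt to heterogeneous smoothness? For Besov classes with $p<2$, the roughness of a function can concentrate on a small set. Linear estimators are then suboptimal, whereas wavelet thresholding (Donoho and Johnstone, 1998) and sparse deep networks (Suzuki, 2019) are nearly optimal. Estimators of the second kind are called *locally adaptive*.

**Parallel networks.** Zhang and Wang (2023) obtained local adaptivity from ordinary weight decay. Their model is a sum of many deep subnetworks of a fixed width $w$. Each subnetwork imitates one tensor-product B-spline, for which they need $w\gtrsim\alpha d$. An upper bound on the smoothness is thus built into the architecture.

**Minimum width.** A single ReLU network needs width $d$ to be a universal approximator (Kim, Min and Park, 2024). That obstruction disappears for parallel networks: at width one they already contain all two-layer networks. A width threshold for them has to be quantitative, and it has to survive large cancellations between subnetworks. Such cancellations are cheap, because weight decay charges only $La^{2/L}$ for a depth-$L$ subnetwork of amplitude $a$.

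| | Model | Goal | Sufficient width | Necessary width |
|---|---|---|---|---|
| Yarotsky and Zhevnerchuk (2020) | single network | optimal Hölder approximation | $2d+10$ | |
| Kim, Min and Park (2024) | single network | density in $L^p$ | $d$ | $d$ |
| Zhang and Wang (2023) | parallel, weight decay | near-minimax, $\alpha>d/p+1$ | $O(\alpha d)$ | |
| **This paper** | parallel, weight decay | near-minimax, all $p>0$, $\alpha>d/p$ | $d$ | $d$ |
| **This paper** | parallel, weight decay | near-minimax, $p\ge2$ | $2$ | |

*Table 1: Width requirements in dimension $d\ge2$.*

**Summary of results.**

1. With $k<d$ neurons in the first layer of each subnetwork, the estimator obeys a polynomial lower bound for all regularization parameters simultaneously. Wider later layers do not help (Theorem 1).
2. Width $d$ is nearly minimax for every smoothness and every design (Theorem 2). The critical width is therefore $d$ (Corollary 3).
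3. Below the critical width, we find the exact exponent when $k=1$, when $p\ge2$, and when the class is sufficiently inhomogeneous (Theorem 4). This covers every case in dimension two. In the remaining range our bounds do not match.
4. On a lattice design, width two attains a nearly minimax *in-sample* error by aliasing, while its integrated error is polynomially larger (Proposition 5).

The main tool is a random family of test functions. It recovers the fine structure of the target, yet nearly annihilates all but a small fraction of the subnetworks. Appendix A discusses related work.

## 2 Preliminary

### 2.1 Notation and Problem Setup

Let $d\ge2$, $\Omega=[0,1]^d$ and $\sigma(t)=\max(t,0)$. A *subnetwork* is a function
$$g(x)=W_L\sigma(\cdots\sigma(W_1x+b_1)\cdots)+b_L .$$
Its first hidden layer has $k$ neurons and its other hidden layers have $w\ge k$. Zhang and Wang take $k=w$. The *cost* of $g$ is $\sum_l\|W_l\|_F^2$, and its *amplitude* is $a(g)=\prod_l\|W_l\|_F$. A parallel network $f_\theta$ is a sum of $M$ subnetworks, and $R(\theta)$ is the sum of their costs.

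Throughout, $L\ge3$, $w,L\le n^{o(1)}$, $P=Lw^2$, and $n$ is large. Unless stated otherwise, constants depend only on $d,\alpha,p$.

Let $\mu$ be a probability measure on $\Omega$. We observe
$$Y(g)=\langle f_0,g\rangle_\mu+n^{-1/2}Z(g),$$
where $Z$ is the isonormal Gaussian process on $L^2(\mu)$. The estimator is $\hat f=f_{\hat\theta}$, where $\hat\theta$ is any global minimizer of
$$\mathcal J(\theta)=\|f_\theta\|_\mu^2-2Y(f_\theta)+\lambda R(\theta).\tag{1}$$

If $\mu$ is the empirical measure of $x_1,\dots,x_n$, this is regression with standard Gaussian noise. Then (1) is the objective of Zhang and Wang up to an additive constant. If $\mu$ is Lebesgue measure, this is the *white noise model*. We take a version of $Z$ that is continuous on each set $\{f_\theta:R(\theta)\le r\}$; it exists by Lemma 6 and Dudley's theorem. The Lebesgue $L^2(\Omega)$ norm is written $\|\cdot\|_2$.

We call $\mu=\mu_n$ *regular* if there are a constant $C$ and an affine function $t=t_n$ with $|\nabla t|\le2$ such that, for every $\varepsilon>0$ and all large $n$:

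- every cube of volume $v\ge n^{\varepsilon-1}$ has mass at most $Cv$;
- every interval $I\subset[0,1]$ with $|I|\ge n^{\varepsilon-1}$ has $\mu(t\in I)\ge|I|/C$.

Lebesgue measure is regular with $t=x_1$. By Chernoff's bound, so is an i.i.d. uniform design, almost surely. The *dyadic lattice* $\{0,2^{-J},\dots,1-2^{-J}\}^d$, with $n=2^{Jd}$, is regular with
$$t(x)=\sum_{i=1}^d2^{-J(i-1)}x_i.\tag{2}$$

### 2.2 Besov Spaces

Let $0<p\le\infty$ and $\alpha>d/p$, and let $\mathcal B$ be the unit ball of $B^\alpha_{p,\infty}(\Omega)$. Its minimax risk in white noise is of order $n^{-2\alpha/(2\alpha+d)}$. *Nearly minimax* means within a factor $n^{o(1)}$ of this rate. We measure inhomogeneity by
$$\gamma=(1/p-1/2)_+ .$$
For $k<d$, set
$$\beta_i=\frac{\alpha-(d-i)\gamma}{d-k+i},\qquad 0\le i\le k.\tag{3}$$

We use two classical expansions.

**(B1)** (DeVore and Popov, 1988.) Let $\mathcal S$ be a tensor-product cardinal B-spline of coordinate degree greater than $\alpha+1$. Every $f\in\mathcal B$ is a uniformly convergent sum $\sum_{j\ge0}\sum_\nu c_{j\nu}\mathcal S(2^jx-\nu)$. Level $j$ has $O(2^{jd})$ terms, and $\|c_j\|_{\ell^p}\lesssim2^{-j(\alpha-d/p)}$.

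**(B2)** (DeVore and Sharpley, 1993; Frazier, Jawerth and Weiss, 1991.) Let $p\le2$; here $\alpha>d\gamma$ suffices. Every $f\in\mathcal B$ has an extension to $\mathbb R^d$ with $L^2$ norm $O(1)$ whose coefficients in the orthonormal tensor Meyer wavelet basis satisfy $\|c_j\|_{\ell^p}\lesssim2^{-j(\alpha-d\gamma)}$ for $j\ge0$.

## 3 Main Results: Narrow Parallel ReLU Networks

**Theorem 1 (lower bound).** *Let $k<d$ and $p<2$, and let $\mu$ be regular. Put $\beta=\min(\beta_0,\beta_1)$ and $\tau=\frac{L-2}{L+2}$. For every $\varepsilon>0$ and all large $n$ there is $f_0\in\mathcal B$ for which the following holds with probability $1-o(1)$. For all $M\ge n$ and all $\lambda>0$, every minimizer of (1) satisfies*
$$\|\hat f-f_0\|_\mu^2+\|\hat f-f_0\|_2^2\ \ge\ n^{-\frac{2\beta}{2\beta+\tau}-\varepsilon}.$$
*On the same event, the bound holds for all $M<n$ and all $\lambda\ge n^{-\log n}$.*

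In white noise the two terms on the left coincide. The bound is simultaneous in $\lambda$, so it covers data-dependent and oracle tuning.

For the upper bounds we use the *standard tuning*
$$L\ge C_0\log n,\qquad n\le M\le n^2,\qquad\lambda=C_1\frac{w^2L^2\log n}{n}.\tag{4}$$
Here $C_1$ depends only on $d$. A minimizer then exists almost surely.

**Theorem 2 (width $d$ suffices).** *Let $k\ge d$ and let $\mu$ be arbitrary. Under (4),*
$$\sup_{f_0\in\mathcal B}\mathbb E\|\hat f-f_0\|_\mu^2\lesssim(wL)^C\,n^{-\frac{2\alpha}{2\alpha+d}}.$$

**The critical width.** With $k=w=d$ and $L=\lceil\log^2n\rceil$, one architecture and one $\lambda$ attain every Besov rate up to logarithms. No bound on the smoothness is needed, and no assumption on the regularization path. A smaller width does not have this property.

**Corollary 3.** *Consider white noise and $k=w$.*

*(a) The estimator can be nearly minimax for all $p>0$ and $\alpha>d/p$ if and only if $w\ge d$. There is one class on which every $w<d$ loses a power of $n$, at every depth $3\le L\le n^{o(1)}$ and for all $(M,\lambda)$ in Theorem 1.*

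*(b) If $w\le d/2$ and $L\to\infty$, a power of $n$ is already lost for $p=1$ and some $\alpha>d+1$.*

The class in (a) has $p<1$. Part (b) stays inside the parameter range of Zhang and Wang. There, the factor $d$ in their width condition is necessary and the factor $\alpha$ is not.

**Rates below the critical width.**

**Theorem 4.** *Consider white noise with $k<d$ and $w\ge2$, and put $\beta=\min(\beta_0,\beta_k)$. Under (4),*
$$\sup_{f_0\in\mathcal B}\mathbb E\|\hat f-f_0\|_2^2\le n^{-\frac{2\beta}{2\beta+1}+o(1)}.$$
*This exponent is exact, and no other $\lambda$ improves it, in each of the following cases:*

*(i) $k=1$;*

*(ii) $\alpha\le(2d-k)\gamma$, where the rate is $n^{-\frac{2b+d}{2b+2d-k}+o(1)}$ with $b=\alpha-d/p$;*

*(iii) $p\ge2$, where the rate is nearly minimax.*

If $\gamma\ge b+d/2$, case (ii) applies to every $k<d$. Each of the first $d$ neurons then strictly improves the exponent. Setting $k=0$ formally in (3) gives the familiar exponent of linear estimators.

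| Class | linear | $k=1$ | $k=2$ | $k\ge3$ |
|---|---|---|---|---|
| $d=2,\ p=1,\ \alpha=4$ | $3/4$ | $7/9$ | $4/5$ | $4/5$ |
| $d=3,\ p=2/5,\ \alpha=8$ | $4/7$ | $2/3$ | $4/5$ | $16/19$ |

*Table 2: Exact exponents $e$ in the risk $n^{-e+o(1)}$, for $w\ge2$.*

**In-sample error and aliasing.** The integrated error cannot be dropped from Theorem 1.

**Proposition 5.** *On the dyadic lattice, the conclusion of Theorem 2 holds with $k=1$ and $w=2$.*

For $k=1$ and $p<2$ we have $\beta_1<\alpha/d$. By Theorem 1, the same fitted network then has a polynomially larger integrated error, for some target and with probability tending to one. A fixed-design guarantee alone therefore does not certify local adaptivity between the design points.

## 4 Proof Overview

### 4.1 Consequences of the $\ell_{2/L}$ Penalty

**Lemma 6.** *A subnetwork of amplitude $a$ is $a$-Lipschitz. Its cost is at least $La^{2/L}$, and the same function has a representation with exactly this cost. The set $\{g-g(0):a(g)\le B\}$ has a sup-norm $\delta$-net on $\Omega$ of log-cardinality $O(P\log(2+BLw/\delta))$.*

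**Lemma 7.** *Every minimizer of (1) satisfies*
$$-\mathcal J(\hat\theta)\le\|\hat f\|_\mu^2,\qquad\lambda R(\hat\theta)\le3L\|\hat f\|_\mu^2.$$

Suppose a small target is estimated accurately, so that $\hat f$ is small. The first inequality bounds $\lambda$ from below, since otherwise fitting noise would lower the objective too much. The second then shows that few subnetworks are significant. This reduces Theorem 1 to a problem of approximation.

### 4.2 Estimation Error Analysis

**Proposition 8.** *Under (4), for every $\mu$ and every fixed $\theta^*$,*
$$\mathbb E\|\hat f-f_0\|_\mu^2\lesssim\|f_{\theta^*}-f_0\|_\mu^2+\lambda(R(\theta^*)+1).$$

### 4.3 Approximation Error Analysis

The hard targets are rows of $s$ signed bumps of width $1/m$. With the origin moved to the centre of $\Omega$, set
$$F_\omega(x)=s^{-1/2}m^{d/2}\sum_{t=1}^s\omega_t\,\varphi(mx-Dte_1),\qquad\omega\in\{\pm1\}^s,\quad1\le s\le\frac m{8D}.$$
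The smooth bump $\varphi$ and the integer $D$ depend only on $d$ and are chosen in Appendix C.1.

**Proposition 9.** *There are $c_0,C>0$, depending only on $d$, with the following property. Let $k<d$, $B\ge2$, $\ell=\lceil C\log(BLwm)\rceil$ and*
$$1\le N\le c_0\frac{s\,m^{d-k}}{P\,\ell^{\,d-k+1}}.$$
*Then some $\omega$ satisfies $\|f-F_\omega\|_2\ge c_0$ for every sum $f$ of $N$ subnetworks of amplitude at most $B$.*

The target carries only $s$ bits, so entropy alone would require about $s$ subnetworks. The extra factor $m^{d-k}$ is geometric. The dependence on $B$ is only logarithmic, which is what handles cancellation.

**Proposition 10.** *Let $f_0\in\mathcal B$, $1\le N\le n$, $w\ge2$ and $L\ge C_0\log n$. In each of the following cases there is a sum $f^*$ of subnetworks, each of cost $O(L)$, with the stated size and error.*

*(a) If $k\ge d$, or if $\mu$ is the dyadic lattice, then $O(N\log^Cn)$ subnetworks give $\|f^*-f_0\|_\mu\lesssim N^{-\alpha/d}+1/n$.*

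*(b) If $k<d$, then for each $\varepsilon>0$ and large $n$, $Nn^\varepsilon$ subnetworks give $\|f^*-f_0\|_2\lesssim N^{-\min(\beta_0,\beta_k)}\log n+1/n$.*

The construction in (b) spends about $m^{d-k}$ subnetworks on one wavelet of frequency $m$, or about $m^d$ on a whole level. The exponent $\beta_i$ corresponds to a target with $m^i$ active wavelets.

## 5 Conclusion and Discussion

The width condition of Zhang and Wang can be lowered from $O(\alpha d)$ to $d$, and no further on the whole Besov scale. Logarithmic depth supplies arbitrary smoothness at width two. Localization is supplied by the first layer, one dimension per neuron.

Two questions remain. For $2\le k<d$, $p<2$ and $\alpha>(2d-k)\gamma$, we only place the true value of $\beta$ between $\beta_k$ and $\min(\beta_1,\alpha/d)$. We conjecture that it is $\beta_k$. We also do not know whether Theorem 1 holds for the in-sample error alone under an i.i.d. design. As in Zhang and Wang, all statements concern global minimizers.

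## References

- L. Birgé and P. Massart. Gaussian model selection. *J. Eur. Math. Soc.*, 2001.
- E. Candès. Ridgelets: estimating with ridge functions. *Ann. Statist.*, 2003.
- X. Chen, F. Xu and Y. Ye. Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. *SIAM J. Sci. Comput.*, 2010.
- R. DeVore and V. Popov. Interpolation of Besov spaces. *Trans. AMS*, 1988.
- R. DeVore and R. Sharpley. Besov spaces on domains in $\mathbb R^d$. *Trans. AMS*, 1993.
- D. Donoho and I. Johnstone. Projection-based approximation and a duality with kernel methods. *Ann. Statist.*, 1989.
- D. Donoho and I. Johnstone. Minimax estimation via wavelet shrinkage. *Ann. Statist.*, 1998.
- M. Frazier, B. Jawerth and G. Weiss. *Littlewood–Paley Theory and the Study of Function Spaces*. AMS, 1991.
- P. Geuchen, P. Salanevich, O. Schavemaker and F. Voigtlaender. On best approximation by multivariate ridge functions with applications to generalized translation networks. arXiv:2412.08453, 2024.
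- L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.
- N. Kim, C. Min and S. Park. Minimum width for universal approximation using ReLU networks on compact domain. *ICLR*, 2024.
- V. Konovalov, D. Leviatan and V. Maiorov. Approximation by polynomials and ridge functions of classes of $s$-monotone radial functions. *J. Approx. Theory*, 2008.
- V. Maiorov. On best approximation by ridge functions. *J. Approx. Theory*, 1999.
- P. Savarese, I. Evron, D. Soudry and N. Srebro. How do infinite width bounded norm networks look in function space? *COLT*, 2019.
- J. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *JMLR*, 2023.
- T. Suzuki. Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces. *ICLR*, 2019.
- M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.
- Y. Wang. Sharp approximation rates for shallow ReLU neural networks on critical Besov classes. arXiv:2609.06418, 2026.
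- D. Yarotsky and A. Zhevnerchuk. The phase diagram of approximation rates for deep neural networks. *NeurIPS*, 2020.
- K. Zhang and Y.-X. Wang. Deep learning meets nonparametric regression: are weight-decayed DNNs locally adaptive? *ICLR*, 2023. arXiv:2204.09664.

## Appendix A. Other Related Works

**Narrow networks.** Yarotsky and Zhevnerchuk (2020) and Siegel (2023) obtain optimal approximation rates at a width linear in $d$ and independent of the smoothness. They use a single network whose depth is polynomial in the inverse accuracy. The gate in our Lemma 12 uses the oblique projections of Kim, Min and Park (2024). Lemma 11 uses repeated folding, as in Telgarsky (2016).

**Ridge functions.** Maiorov (1999), for $k=1$, and Geuchen et al. (2024), for general $k$, found the rate $N^{-\alpha/(d-k)}$ for approximating Sobolev functions by $N$ arbitrary functions of $k$ linear forms. This is faster than $N^{-\alpha/d}$, so it gives no obstruction to minimax estimation.

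Ridge sums are known to be inefficient for some radial functions (Konovalov, Leviatan and Maiorov, 2008). Donoho and Johnstone (1989) compared projection methods with kernel methods. Wang (2026) treats approximation of critical Besov classes by shallow networks. Our test functions are windowed ridgelets (Candès, 2003), with the Ehrenpreis cutoffs described by Hörmander (1983, §1.4).

**Nonconvex penalties.** The $\ell_{2/L}$ form of weight decay appears in Savarese et al. (2019) and Zhang and Wang (2023). Lemma 7 adapts a second-order argument familiar from $\ell_p$ regression (Chen, Xu and Ye, 2010). Proposition 8 is a model selection argument in the manner of Birgé and Massart (2001).

## Appendix B. Proof of Estimation Error

### B.1 Proof of Lemma 6

The first two assertions follow from $\|W\|_{\rm op}\le\|W\|_F$, the AM–GM inequality and the homogeneity of $\sigma$.

For the third, write $g-g(0)=B\bar g$, where all weight matrices of $\bar g$ have Frobenius norm at most one. Subtract from each hidden layer its value at $x=0$. The recursion becomes
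$$z_0=x,\qquad z_l=\sigma(W_lz_{l-1}+b_l')-\sigma(b_l'),$$
with $|z_l|\le\sqrt d$. Clipping the entries of $b'_l$ to $[-\sqrt d,\sqrt d]$ does not change it. There are now $O(P)$ bounded parameters. Moving each by at most $\delta'$ within this parameter set changes $\bar g$ by $O(Lw\delta')$, because every layer is 1-Lipschitz. The bound follows. ∎

### B.2 Proof of Lemma 7

Put $q=2/L$ and $R=R(\hat\theta)$. Multiply all weights by $t^{1/L}$ and the biases of layer $l$ by $t^{l/L}$. The objective becomes
$$\Phi(t)=t^2\|\hat f\|_\mu^2-2tY(\hat f)+t^q\lambda R,$$
which is minimized at $t=1$. The equation $\Phi'(1)=0$ gives
$$\Phi(1)=-\|\hat f\|_\mu^2+(1-q)\lambda R\ge-\|\hat f\|_\mu^2.$$
The inequality $\Phi''(1)\ge0$ gives $q(1-q)\lambda R\le2\|\hat f\|_\mu^2$. Finally, $2/(q(1-q))\le3L$ for $L\ge3$. ∎

### B.3 Proof of Proposition 8

Constants in this proof depend only on $d$. Put $H=PL\log n$, $\delta_0=1/(nM)$, $f^*=f_{\theta^*}$ and $f^\circ=f-\int f\,d\mu$. For $r=1,2,4,\dots$, let $\mathcal F_r=\{f_\theta^\circ:R(\theta)\le r\}$.

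Each subnetwork in $\mathcal F_r$ has amplitude at most $r^{L/2}$. Covering all $M$ subnetworks by Lemma 6 gives
$$\log\mathcal N(\mathcal F_r,\delta)\lesssim MPL\log(rn/\delta),\qquad\delta\le1.\tag{5}$$
The subnetworks of cost at most one have total amplitude at most $ML^{-L/2}=o(\delta_0)$. There are at most $\min(r,M)$ others. Hence
$$\log\mathcal N(\mathcal F_r,\delta_0)\lesssim\min(r,M)PL\log(rn)\lesssim rH.\tag{6}$$

For $t>0$, the following hold with probability at least $1-Ce^{-r-t}$.

- By (6) and a union bound, $|Z(g)-Z(f^{*\circ})|\lesssim\|g-f^{*\circ}\|_\mu\sqrt{rH+t}$ for all $g$ in a $\delta_0$-net of $\mathcal F_r$.
- By (5), Dudley's bound and Gaussian concentration, $|Z(f)-Z(g)|\lesssim n^{-1}\sqrt{rH+t}$ for all $f,g\in\mathcal F_r$ with $\|f-g\|_\mu\le\delta_0$.

Sum the failure probabilities over $r$, and control the constant component by $|Z(1)|$. This gives a random variable $\Xi\ge0$ with $\mathbb E\Xi\lesssim1$ such that, for all $\theta$,
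$$|Z(f_\theta)-Z(f^*)|\lesssim(\|f_\theta-f^*\|_\mu+n^{-1})\sqrt{H(R(\theta)+1)+\Xi}.$$
Since $\lambda=C_1H/n$, Young's inequality gives, for large $C_1$,
$$\mathcal J(\theta)-\mathcal J(\theta^*)\ge\tfrac12\|f_\theta-f_0\|_\mu^2+\tfrac\lambda2R(\theta)-\tfrac32\|f^*-f_0\|_\mu^2-\lambda(R(\theta^*)+1)-C\Xi/n.\tag{7}$$

Thus $R$ and $\|f_\theta\|_\mu$ are bounded along a minimizing sequence. The hidden biases can be taken bounded as well: a neuron that is always active or always inactive on $\Omega$ can have its bias clipped, with compensation in the next layer. The total output bias is then bounded, so a minimizer exists by compactness. Setting $\theta=\hat\theta$ in (7) and taking expectations finishes the proof. ∎

## Appendix C. Proof of Approximation Error

### C.1 The Lower Bound: Proof of Proposition 9

Here $\Omega=[-\frac12,\frac12]^d$, and constants depend only on $d$.

**Test functions.** Fix an even Schwartz function $\eta$ with $\eta(0)=1$ whose Fourier transform is nonnegative and supported in $\{1\le|\zeta|\le2\}$. The antiderivative $\eta_\ell$ with transform $(i\zeta)^{-\ell}\hat\eta$ satisfies $\|\eta_\ell\|_\infty\le1$.

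Convolve the indicator of $[-\frac38,\frac38]^d$ with $\ell$ copies of a smooth mollifier of radius $1/(16\ell)$. The result $\chi$ takes values in $[0,1]$, equals one on $[-\frac14,\frac14]^d$, and is supported inside $\Omega$. Putting one derivative on each mollifier gives $\|\partial_v^\ell\chi\|_\infty\le(C_2\ell)^\ell$ for every unit vector $v$.

Let $u$ be uniform on $[-1,1]^{d-1}$ and write $\bar u=(1,u)$. Define $T_uf\in\mathbb R^s$ by
$$(T_uf)_t=m^{d/2}\int f(x)\chi(x)\,\eta(m\bar u\cdot x-Dt)\,dx,\qquad t=1,\dots,s.$$

**Step 1: the tests are bounded on average.** The integral above equals
$$\frac1{2\pi}\int\hat\eta(\zeta)\,\widehat{f\chi}(m\zeta\bar u)\,e^{iDt\zeta}\,d\zeta .$$
Since $Dt$ is an integer, Bessel's inequality on $[-\pi,\pi]$ gives
$$|T_uf|^2\lesssim m^d\int_{1\le|\zeta|\le2}|\widehat{f\chi}(m\zeta\bar u)|^2\,d\zeta.$$
The map $(\zeta,u)\mapsto m\zeta\bar u$ is injective, with Jacobian $m^d|\zeta|^{d-1}\ge m^d$. By Plancherel's theorem,
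$$\mathbb E_u|T_uf|^2\lesssim\|f\|_2^2.\tag{8}$$

**Step 2: every test reads all the signs.** Choose a smooth $\varphi\ge0$ with $\int\varphi=1$. Take its support in a ball about the origin of radius at most $1/2$, so small that $\eta(\bar u\cdot y)\ge\frac12$ there for all $u$. Choose $D$ so that
$$\sum_{i\ne0}\sup_{|z|\le\sqrt d}|\eta(z+Di)|\le\tfrac14.$$
Since $\chi=1$ on the support of $F_\omega$,
$$(T_uF_\omega)_t=s^{-1/2}\sum_i\omega_i\int\varphi(y)\,\eta(\bar u\cdot y+D(i-t))\,dy.$$
Hence
$$\omega_t(T_uF_\omega)_t\ge\frac1{4\sqrt s}\qquad\text{for all }u,t.\tag{9}$$

**Step 3: a subnetwork is rarely seen.** A subnetwork $g$ is constant along $V^\perp$, where $V$ is the row space of $W_1$ and $\dim V\le k$. Say that $u$ *sees* $g$ if $\operatorname{dist}(\bar u,V)<eC_2\ell/m$.

For such $u$, the points $\zeta\bar u$ with $1\le\zeta\le2$ lie in a bounded part of an $O(\ell/m)$-neighbourhood of $V$. Comparing volumes gives
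$$\mathbb P_u(u\text{ sees }g)\lesssim(\ell/m)^{d-k}.\tag{10}$$

If $u$ does not see $g$, some unit vector $v\in V^\perp$ has $m\,v\cdot\bar u\ge eC_2\ell$. Integrate by parts $\ell$ times along $v$. No derivative falls on $g$, so
$$|(T_ug)_t|\le m^{d/2}\|g\|_\infty\frac{\|\partial_v^\ell\chi\|_\infty\|\eta_\ell\|_\infty}{(m\,v\cdot\bar u)^\ell}\le m^{d/2}e^{-\ell}\|g\|_\infty.\tag{11}$$
The hypothesis on $N$ implies $N\le m^d$ and $m/\ell\ge c_0^{-1/d}$. For small $c_0$, a constant function, which has $V=\{0\}$, is therefore never seen.

**Step 4: counting.** Suppose $\|f-F_\omega\|_2<c_0$. Write $f=c+\sum_{j\le N}g_j$ with $g_j(0)=0$. Then $\|g_j\|_\infty\le\sqrt dB$ and $|c|\lesssim NB$.

By (8), (10) and Markov's inequality, for small $c_0$ there is a $u$ such that:

- $|T_u(f-F_\omega)|\le1/100$;
- $u$ sees at most $N'=\lfloor C_3N(\ell/m)^{d-k}\rfloor$ of the $g_j$.

By (11) and the choice of $\ell$, the constant and the unseen subnetworks together contribute a vector of norm at most $1/100$ to $T_uf$.

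For subnetworks of amplitude at most $B$ that vanish at the origin,
$$|T_ug-T_{u'}g'|\lesssim\sqrt s\,m^{d/2}\big(\|g-g'\|_\infty+mB|u-u'|\big).$$
By Lemma 6, the set of all vectors $T_ug$, as both $u$ and $g$ vary, has a $1/(100N)$-net of size $e^{O(P\ell)}$ that contains zero. Let $\mathcal Y$ be the set of sums of $N'$ net points. It does not depend on $\omega$, and for small $c_0$,
$$\log|\mathcal Y|\le O(P\ell N')\le O(c_0s)\le s/3.$$
We have shown that $T_uF_\omega$ lies within $3/100<1/16$ of some $y\in\mathcal Y$. By (9), $\omega_ty_t\le0$ then holds for at most $s/16$ indices $t$.

For a fixed $y$, Hoeffding's inequality bounds the fraction of sign vectors with this property by $e^{-2(7/16)^2s}<e^{-s/3}$. A union bound over $\mathcal Y$ leaves some $\omega$ for which no such $f$ exists. ∎

### C.2 Polynomials on Cubes at Minimal Width

We use one observation repeatedly. On a bounded set, a neuron with a large bias carries any affine function of the previous layer unchanged. Biases are free of cost.

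Write the points of $G_J=2^{-J}\{0,\dots,2^J-1\}$ as $\sum_{i\le J}b_i2^{-i}$ with $b_i\in\{0,1\}$. A *digit set* is a subset of $G_J$ obtained by prescribing some of the digits $b_i$.

**Lemma 11.** *For a digit set $S$, the piecewise linear interpolant of $1_S$ on $2^{-J}\mathbb Z$ is a sum of at most two networks of width two, depth at most $J+2$ and amplitude $O(4^J)$.*

*Proof.* By splitting $S$ in two, we may assume that $b_J$ is prescribed. The points of $S$ are then at least $2^{1-J}$ apart, so the interpolant is $\sigma(1-2^J\operatorname{dist}(t,S))$.

Let $i_1<\dots<i_h$ be the free positions and put $d_j=2^{-i_j-1}$. Then $S=\{c\pm d_1\pm\dots\pm d_h\}$ for some $c$, and $d_j>\sum_{j'>j}d_{j'}$. Reflecting successively about the centres gives
$$\operatorname{dist}(t,S)=\Big|\cdots\big|\,|t-c|-d_1\big|\cdots-d_h\Big|.$$
Each absolute value takes one layer of width two with weights $\pm1$. ∎

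**Lemma 12.** *Let $\kappa\le d$ and $0<\delta<1/2$. Let $y=y(x)\in\mathbb R^\kappa$ be affine with $|y|\le1/\delta$ on $\Omega$. Let $\Pi$ be a polynomial of degree at most $r$ with coefficients bounded by one. There is a sum $F$ of $O_r(\log^r(1/\delta))$ subnetworks such that $|F|\lesssim_r1$ on $\Omega$ and*
$$|F(x)-1_{[0,1]^\kappa}(y)\,\Pi(y)|\lesssim_r\delta$$
*unless some $y_i$ is within $\delta$ of $\{0,1\}$. The subnetworks have first-layer width $\kappa$, width $\max(\kappa,2)$, depth at most $C\log(1/\delta)$ and amplitude $O_r(\delta^{-C})$, where $C$ depends only on $d$.*

*Proof.* The polynomials of degree at most $r$ are spanned by finitely many powers $\pi^r$, where $\pi$ is affine and maps $[0,1]^\kappa$ into $[0,\frac12]$. So we may assume $\Pi=\pi^r$.

*The gate.* We have $a-\Lambda\sigma(-b)=(a+\Lambda b)-\Lambda\sigma(b)$. Thus one layer with two neurons implements $(a,b)\mapsto(a-\Lambda\sigma(-b),\sigma(b))$. Repeating this with $1-\sigma(b)$ in place of $b$ implements
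$$\Gamma(a,b)=\big(a-\Lambda\operatorname{dist}(b,[0,1]),\ \min(\sigma(b),1)\big).$$
Take $\Lambda=C_r\delta^{-2}$ with $C_r$ large. The first layer carries $y$. Apply $\Gamma$ in place to $(y_1,y_j)$ for $j=2,\dots,\kappa$, and call the result $\tilde y$. Then apply $\Gamma$ to $(\pi(\tilde y),\tilde y_1)$, and call its first output $t$. This uses width $\max(\kappa,2)$.

If $y\in[0,1]^\kappa$, then $t=\pi(y)$. Suppose instead that $y$ is outside the cube and not exceptional. If some $y_j$ with $j\ge2$ is outside $[0,1]$, then $\tilde y_1\le1/\delta-\Lambda\delta\le-1$. Otherwise $\tilde y_1=y_1$. In both cases $\rho=\operatorname{dist}(\tilde y_1,[0,1])\ge\delta$, and the other coordinates of $\tilde y$ lie in $[0,1]$. Therefore
$$t\le\tfrac12+O_r(\rho)-\Lambda\rho\le-1.$$

*The power.* Let $J=\lceil\log_2(1/\delta)\rceil$. Interpolate linearly the values $t^r$ on $G_J$ and zero on the rest of $2^{-J}\mathbb Z$. The interpolant is bounded by one, vanishes for $t\le-1$, and is within $r\delta$ of $t^r$ on $[0,\frac12]$.

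Expanding $(\sum_ib_i2^{-i})^r$ writes its grid values as a combination of at most $J^r$ indicators of digit sets, with coefficients at most one. Apply Lemma 11 to each, and precede each resulting network by its own copy of the gate. The gate has $O(d)$ layers, so the amplitudes are $O_r(\delta^{-C})$. ∎

We apply these lemmas with $\delta=n^{-O(1)}$ and $J=O(\log n)$, where the implied constants do not depend on $r$. The subnetworks then have depth $O(\log n)$ and amplitude $n^{O(1)}$. Padding with scalar identity layers preserves the amplitude. By Lemma 6, each has cost $O(L)$ when $L\ge C_0\log n$.

### C.3 Proof of Proposition 10(a)

Expand $f_0$ by (B1). Discarding the levels $j>C\log n$ changes it by $O(1/n)$ in sup norm. At each remaining level keep the $N$ largest coefficients.

A level is affected only if $2^{jd}\gtrsim N$. By bounded overlap, its discarded part has sup norm $O(N^{-1/p}2^{-j(\alpha-d/p)})$. These errors sum to $O(N^{-\alpha/d})$. It remains to implement $O(N\log n)$ splines with bounded coefficients. Each consists of $O(1)$ polynomial pieces on dyadic cubes.

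*The case $k\ge d$.* Replace each spline by $\mathcal S(2^jx-\nu-U)$, with $U$ uniform on $[0,\sqrt\delta]^d$. This changes it by $O(\sqrt\delta)$. Apply Lemma 12 with $\kappa=d$ to each piece. Any fixed $x$ is exceptional with probability $O(\sqrt\delta)$. By Fubini's theorem, some $U$ gives $L^2(\mu)$ error $O(\delta^{1/4})$ for that spline. Take $\delta=n^{-C}$ with $C$ large.

*The lattice.* The binary digits of $t(x)$ in (2) are those of $x_1,\dots,x_d$, concatenated. A half-open dyadic cube therefore meets the lattice in the preimage of a digit set, or not at all. On that set, the rescaled local coordinates are affine in the free digits, with bounded coefficients. Each polynomial piece is thus a bounded combination of $O(\log^Cn)$ indicators of digit sets, evaluated at $t(x)$. One first-layer neuron carries $t(x)$, and Lemma 11 implements these indicators exactly on the lattice. ∎

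### C.4 Proof of Proposition 10(b)

It suffices to use $Nn^{O(\varepsilon)}$ subnetworks for each $\varepsilon\in(0,1)$.

**Lemma 13.** *Fix $A\ge1$ and let $\kappa\le k$. Let $y(x)\in\mathbb R^\kappa$ be affine with $|y|\le n^A$ on $\Omega$. Suppose that, for every $r\ge0$, the derivatives of order $r$ of $G$ are $O_r(n^A)$. Suppose also that $|G|\le n^{-A}$ on the part of $y(\Omega)$ outside a cube of side $\rho\in[1,n^A]$. Then $G\circ y$ is within $O_{A,\varepsilon}(n^{-A})$ in $L^2(\Omega)$ of a sum of $\rho^\kappa n^{O(\varepsilon)}$ subnetworks of depth $O_A(\log n)$ and amplitude $n^{O_A(1)}$.*

*Proof.* Take a uniformly shifted grid of mesh $n^{-\varepsilon}$. On each cell that meets both the cube and $y(\Omega)$, replace $G$ by its Taylor polynomial of degree $\lceil2A/\varepsilon\rceil$. Elsewhere replace it by zero. The error on $y(\Omega)$ is $O_{A,\varepsilon}(n^{-A})$, and there are $O((\rho n^\varepsilon)^\kappa)$ cells.

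Apply Lemma 12 to each cell. The exceptional set has expected measure $O(\delta)$ over the shift. Taking $\delta=n^{-C_A}$ with $C_A$ large proves the claim. ∎

**Truncation.** If $p>2$, use the embedding into $B^\alpha_{2,\infty}(\Omega)$. So assume $p\le2$. Expand the extension in (B2) over all levels $j\in\mathbb Z$, and treat each of the $2^d-1$ mother wavelets $\psi$ separately. The terms are $c_{j\nu}2^{jd/2}\psi(2^jx-\nu)$ with $|c_{j\nu}|\lesssim1$.

Put $m_j=\max(1,2^j)$. Discard the terms with $|j|>C\log n$ or $|\nu|_\infty>2m_jn^\varepsilon$. The $L^2(\Omega)$ error is $O(1/n)$. For large $j$ this follows from (B2). For very negative $j$, a level has sup norm $O(2^{jd/2})$. For large $\nu$, use the rapid decay of $\psi$.

**Ridge decomposition.** After permuting coordinates, $\hat\psi$ is smooth, compactly supported, and zero near $\xi_1=0$. For $\kappa\in\{1,k\}$, write $y=(y_1,y',y'')$ with $y'\in\mathbb R^{d-\kappa}$ and $y''\in\mathbb R^{\kappa-1}$. Substituting $\xi=(\zeta,\zeta u,\xi'')$ in the Fourier inversion formula gives
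$$\psi(y)=\int G_u(y_1+u\cdot y',y'')\,du,$$
$$G_u(t,y'')=(2\pi)^{-d}\iint\hat\psi(\zeta,\zeta u,\xi'')\,|\zeta|^{d-\kappa}e^{i(\zeta t+\xi''\cdot y'')}\,d\zeta\,d\xi''.$$
The function $(u,t,y'')\mapsto G_u(t,y'')$ is real, Schwartz, and compactly supported in $u$. The $u$-derivatives of order $r$ of the first integrand are $O_r((1+|y'|)^r)$.

By Poisson summation, its Riemann sum with mesh $\Delta$ has error $O_r((\Delta(1+|y'|))^r)$ for every $r>d$. For the retained terms, $|y'|\lesssim m_jn^\varepsilon$. Take $\Delta=1/(m_jn^{2\varepsilon})$. The error is then smaller than any power of $n$, and the sum has $m_j^{d-\kappa}n^{O(\varepsilon)}$ terms. This gives two constructions.

- *One wavelet.* Take $\kappa=k$ and apply Lemma 13 to each $G_u$, with $\rho=n^\varepsilon$. This uses $m_j^{d-k}n^{O(\varepsilon)}$ subnetworks.
- *A whole level.* Take $\kappa=1$ and sum over $\nu$ for each fixed $u$. The result is the univariate function $\sum_\nu c_{j\nu}G_u(t-\nu_1-u\cdot\nu')$, evaluated at $t=2^j(x_1+u\cdot x')$. Apply Lemma 13 with $\rho=O(m_j)$. This uses $m_j^dn^{O(\varepsilon)}$ subnetworks.

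All term counts, coefficients and arguments above are bounded by a power of $n$ that does not depend on $\varepsilon$ or $A$. A fixed large $A$ therefore makes the total implementation error $O(1/n)$.

**Allocation.** Keep every level with $2^{jd}\le N$ in full. At each higher level keep the $\lfloor N2^{-j(d-k)}\rfloor$ largest coefficients. Altogether this takes $Nn^{O(\varepsilon)}$ subnetworks.

Removing the $h$ largest entries of a sequence $c$ leaves $\ell^2$ norm at most $(h+1)^{-\gamma}\|c\|_{\ell^p}$, by Stechkin's inequality. The error at a higher level is therefore at most a constant times
$$\min\{1,(2^{j(d-k)}/N)^\gamma\}\,2^{-j(\alpha-d\gamma)}.$$
This expression is log-linear in $j$ for $N^{1/d}\le2^j\le N^{1/(d-k)}$, and decreases afterwards. Its values at the two endpoints are $N^{-\beta_k}$ and $N^{-\beta_0}$. Summing over $O(\log n)$ levels finishes the proof. ∎

## Appendix D. Proof of the Main Theorems

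### D.1 Proof of Theorem 1

We may assume that $\varepsilon$ is small. Note that $\frac15\le\tau<1$.

**The target.** Choose $i\in\{0,1\}$ with $\beta=\beta_i$, and set
$$X=n^{\frac1{2\beta+\tau}+\varepsilon},\qquad m=X^{\frac1{d-k+i}},\qquad N=\lfloor Xn^{-\varepsilon/2}\rfloor,\qquad B=e^{L\log^2n}.$$
Take $s=1$ if $i=0$, and $s=\lfloor m/(8D)\rfloor$ if $i=1$. Then $sm^{d-k}\asymp X$, while $P$ and $\ell$ are $n^{o(1)}$. So Proposition 9 applies. Fix the $\omega$ it provides.

The bumps in $F_\omega$ have disjoint supports. Its $r$-th modulus of smoothness in $L^p$ at scale $h$ is therefore $O(s^\gamma m^{-d\gamma}\min\{1,(mh)^r\})$. Taking $r>\alpha$ gives
$$\|F_\omega\|_{B^\alpha_{p,\infty}}\lesssim s^\gamma m^{\alpha-d\gamma}\asymp X^\beta.$$
Thus $f_0=\varrho F_\omega$ lies in $\mathcal B$ for $\varrho=cX^{-\beta}$.

We have $n\varrho^2\asymp n^{\tau/(2\beta+\tau)-2\beta\varepsilon}$, which lies between $n^{c'}$ and $n^{1-c'}$ for some $c'>0$. In particular $m^{2(\alpha-d\gamma)}\le X^{2\beta}\le n$. Since $2(\alpha-d\gamma)>d$, regularity applies to cubes of side $1/m$ and gives $\|f_0\|_\mu\le C_4\varrho$. Put
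$$K=\lceil2(C_4+1)^2n\varrho^2\rceil.$$
Then
$$K^{1/\tau}\lesssim Nn^{-\varepsilon/2},\qquad3K\le\min(N,n).\tag{12}$$

**The event.** Divide $[0,1]$ into $4K$ equal intervals. Let $h_1,\dots,h_{4K}$ be the hat functions of $t(x)$ on these intervals, normalized in $L^2(\mu)$. They are orthonormal. By regularity, each is a sum of three subnetworks of width one and amplitude at most
$$a_0=CK^{3/2}n^{-1/2}\lesssim K\varrho.$$

The variables $Y(h_j)$ are independent Gaussians with variance $1/n$. Whatever its mean, each satisfies $|Y(h_j)|\ge n^{-1/2}$ with probability at least $0.3$. With probability $1-e^{-cK}$, this holds on a set $I$ of $K$ indices. The rest of the proof is deterministic on this event, which does not involve $M$ or $\lambda$.

Let $\hat f$ be a minimizer with $\|\hat f-f_0\|_\mu\le\varrho$, so that $\|\hat f\|_\mu^2\le K/(2n)$. We show that $\|\hat f-f_0\|_2\ge c_0\varrho/2$. Let $a_1\ge a_2\ge\cdots$ be the amplitudes of its subnetworks, and put $q=2/L$.

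**Case $M\ge3K$.** Compare $\hat f$ with $n^{-1/2}\sum_{j\in I}\operatorname{sign}(Y(h_j))h_j$. The first inequality of Lemma 7 gives
$$\frac K{2n}\ge-\mathcal J(\hat\theta)\ge\frac Kn-3\lambda KLa_0^q.$$
Hence $\lambda\ge1/(6nLa_0^q)$. The second inequality of Lemma 7, together with Lemma 6, now gives
$$\sum_{j\ge1}(a_j/a_0)^q\le9LK.$$
In particular $a_1\le a_0(9LK)^{L/2}\le\varrho B$.

For $j>N$ we have $(a_j/a_0)^q\le9LK/N$. Therefore
$$\sum_{j>N}a_j\le9LKa_0\Big(\frac{9LK}N\Big)^{\frac L2-1}\lesssim\varrho\Big(\frac{(9L)^3K^{1/\tau}}N\Big)^{\frac{L-2}2}=o(\varrho),$$
where the last step uses (12) and $L\le n^{o(1)}$.

Replace the subnetworks with $j>N$ by their values at the origin, and absorb these into an output bias. This changes $\hat f/\varrho$ by $o(1)$ in sup norm. What remains is a sum of at most $N$ subnetworks of amplitude at most $B$. Proposition 9 gives $\|\hat f-f_0\|_2\ge c_0\varrho/2$.

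**Case $M<3K$.** Here $M<n$, so $\lambda\ge n^{-\log n}$ by assumption. Lemmas 6 and 7 give
$$a_1\le(3\|\hat f\|_\mu^2/\lambda)^{L/2}\le\lambda^{-L/2}\le\varrho B.$$
Since $M\le N$, Proposition 9 applies directly to $\hat f/\varrho$.

Every minimizer therefore satisfies
$$\|\hat f-f_0\|_\mu^2+\|\hat f-f_0\|_2^2\gtrsim\varrho^2\asymp n^{-\frac{2\beta}{2\beta+\tau}-2\beta\varepsilon}.$$
Renaming $\varepsilon$ proves the theorem. ∎

### D.2 Proofs of Theorems 2 and 4, Proposition 5 and Corollary 3

**Theorem 2 and Proposition 5.** Apply Proposition 10(a) with $N=\lceil n^{d/(2\alpha+d)}\rceil$. For large $n$ the approximant has at most $n\le M$ subnetworks. Proposition 8 bounds the risk by $O(N^{-2\alpha/d}+\lambda LN\log^Cn)$. This is the stated bound, since $\log n\lesssim L$. ∎

**Theorem 4.** Propositions 8 and 10(b), with $N=\lceil n^{1/(2\beta+1)}\rceil$, give the upper bound.

Under (4) we have $\tau\to1$. So Theorem 1 matches the upper bound whenever $p<2$ and $\min(\beta_0,\beta_1)=\min(\beta_0,\beta_k)$. This equality is immediate for $k=1$. In general,
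$$\beta_i=\frac{(d-k)\beta_0+i\gamma}{d-k+i}.$$
Both minima therefore equal $\beta_0$ when $\beta_0\le\gamma$, that is, when $\alpha\le(2d-k)\gamma$. In that case $\beta_0=(b+d/2)/(d-k)$, which gives the rate in (ii). If $p\ge2$, then $\beta=\alpha/d$ and the minimax lower bound applies. ∎

**Corollary 3.** Sufficiency is Theorem 2. By Theorem 1, a power of $n$ is lost whenever $\min(\beta_0,\beta_1)/\tau$ stays below $\alpha/d$ by a fixed margin.

For (a), take $1/p=5(2+d/2)$ and $\alpha=d/p+2$. For all $k<d$ and $L\ge3$,
$$\beta_0/\tau\le5(2+d/2)<\alpha/d.$$

For (b), the inequality $\beta_1<\alpha/d$ is equivalent to $(k-1)\alpha<d(d-1)\gamma$. With $p=1$ and $k\le d/2$, it holds at $\alpha=d+1$, because
$$(d/2-1)(d+1)=d(d-1)/2-1.$$
It therefore holds for slightly larger $\alpha$ as well. Since $\tau\to1$, the claim follows. ∎
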